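# Range-Adherent Continual Release with Near-Optimal Error under Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A private response is range-adherent if it lies in the publicly known set of valid answers. Truncation and boundary-snapping achieve this at the cost of a bias. When responses are published one after another and cannot be withdrawn, the biases add up. We study a curator who receives $T$ records from a compact valid range $S\subset\mathbb R^d$ of full dimension and must publish a point of $S$ after each one. The running sums of the published points should track the true running sums.

For every such range and every $\epsilon\le1$, we give an $\epsilon$-differentially private mechanism whose error is $(d/\epsilon)\cdot\mathrm{polylog}(d,T)$ with high probability. The error is measured in every direction relative to the width of $S$. The bound is optimal up to the logarithmic factors for each individual range: when $\epsilon\le1/50$ and $T\ge d/\epsilon$, error $\Omega(d/\epsilon)$ is necessary even offline and without range adherence. The noise is obtained from a truncated and normalized exponential density by a constrained entropy maximization, whose solution we prove to be log-concave. We do not claim that the mechanism is computationally efficient.

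## 1 Introduction

Differential privacy [2] protects individuals by randomizing the responses to queries. The randomization can produce responses that no database could have generated, such as a negative count or a set of marginals that belongs to no table. Users of the data often cannot accept such responses.

Croft, Sack and Shi [1] study this problem for one real-valued query whose valid range is a union of intervals. They truncate the Laplace density to the range, normalize it, and calculate the scale that pays for the information leaked by normalization. They argue that the range should be built into the noise rather than imposed afterwards by snapping, and that the scale should adapt to the position of the data. The broader question is how much accuracy range adherence must cost.

For a single response, the worst-case cost is small, since snapping to the nearest valid point at most doubles the error. The question becomes substantial when many responses are added together. Consider a curator who publishes one synthetic record whenever a real record arrives. Without constraints, the error in the running sum can be cancelled by later responses, as in the binary tree mechanism [7, 8]. With constraints, the required correction may be invalid. If the data lies on the boundary of the range, there may be no room for any correction. Even for a disc, snapping the output of a Laplace tree mechanism, or post-processing it in any other way, gives error polynomial in the length of the stream (Section 3.4).

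We show that this loss can be avoided for every compact range. Under pure differential privacy, and with error measured relative to the width of the range, irrevocable valid responses cost only logarithmic factors.

### 1.1 Contributions

Throughout, the range $S\subset\mathbb R^d$ is compact, full-dimensional and public, the horizon $T$ is known, and adjacent streams differ in one record.

- We give an $\epsilon$-differentially private online mechanism, for $\epsilon\le1$, whose responses always lie in $S$ and whose running sums have error $(d/\epsilon)\cdot\mathrm{polylog}(d,T)$ with high probability (Theorem 1). The range need not be convex, connected or finite. A packing argument shows that the factor $d/\epsilon$ is necessary for every range when $\epsilon\le1/50$ and $T\ge d/\epsilon$ (Theorem 2).

- We obtain append-only synthetic data for any $d$ bounded linear queries with the same error, independently of the size of the data domain (Corollary 1).

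- We prove that the information projection of a truncated exponential density onto any set of one-sided privacy constraints is log-concave and keeps the privacy properties of the original density (Lemma 5). This lets a noise distribution adapt to new records while it continues to hide all earlier ones.

## 2 Literature Review

Truncated and snapped Laplace mechanisms for a single scalar are studied in [1, 3, 4]. Barak et al. [5] produce consistent marginals in a single release. Hardt and Talwar [6] relate the error of pure differential privacy to convex geometry, and Theorem 2 is an instance of their packing argument. We take from [1] the idea of truncated noise with a data-dependent scale, but we use none of its theorems. On an unbounded range, two Laplace densities with different scales have an unbounded ratio, so the scale cannot simply be computed from the true answer. Our noise distribution depends on the data only through earlier private releases.

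Continual counting with polylogarithmic error is due to Dwork et al. [7] and Chan, Shi and Song [8]; see [9] for recent lower bounds. Chan, Shi and Song also make the increments of a counter valid, which settles the range $\{0,1\}$. Monotone counters remain a common building block [10]. Running one counter for each element of the domain handles a finite range, but the error then grows polynomially with the size of the domain. Releasing blocks of $n$ records separately handles any range, with an error bound of order $n+(T/n)d/\epsilon$. This is at best $\sqrt{Td/\epsilon}$.

Bun et al. [11] maintain synthetic longitudinal records for two particular families of queries. He, Vershynin and Zhu [12] generate synthetic data online with Wasserstein guarantees, but they allow the whole dataset to be replaced at each step. We know of no earlier pure differential privacy bound for general ranges that is polylogarithmic in $T$.

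Several of our techniques have precedents. Privately finding a point in the convex hull of the data [13, 14] is a one-shot form of range adherence. Noise shaped like the data is used under approximate differential privacy in [15], and repeated clipping and rescaling is used in [16]. Our potential argument resembles the log-determinant analysis of online row sampling [17]. Without its privacy constraints, our potential would be the entropic barrier of a cone [18]. The operator in Lemma 4 is a form of isotonic regression [26]. The nearly linear dependence on $d$ uses a theorem of Bizeul and Klartag [24].

## 3 Preliminaries for Range-Adherent Streams

Let $S\subset\mathbb R^d$ be compact with affine hull $\mathbb R^d$, where $d\ge1$, and let $K$ be its convex hull. Let $\|\cdot\|_S$ be the norm with unit ball $K-K$. Thus $\|v\|_S\le B$ means that $|q(v)|\le B(\max_Sq-\min_Sq)$ for every linear function $q$.

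**Definition 1.** An *online mechanism* receives $x_1,\dots,x_T\in S$ and publishes $y_t$ after seeing $x_1,\dots,x_t$. It is **range-adherent** if $y_t\in S$ always holds. It is **$\epsilon$-differentially private** if changing one record changes the probability of any event about $(y_1,\dots,y_T)$ by a factor of at most $e^\epsilon$. Its **error** is
$$\max_{t\le T}\Big\|\sum_{s\le t}(y_s-x_s)\Big\|_S .$$

Table 1 lists the main notation.

| Symbol | Meaning |
|---|---|
| $D$, $\hat x$ | $D=d+1$, and $\hat x=(1,x)\in\mathbb R^D$ |
| $C$, $C^*$ | The cone generated by the points $\hat x$ with $x\in S$, and its dual cone |
| $u\le v$, $u<v$ | $v-u$ lies in $C$, respectively in the interior of $C$ |
| $m(v)$ | The first coordinate of $v$, called its mass |
| $\mathrm{cap}(\theta)$ | $\{v\in C:\langle\theta,v\rangle\le1\}$ |
| $h(\mu)$, $\bar\mu$ | The differential entropy and the mean of $\mu$ |
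| $\mathrm{KL}$, $\mathrm D_\alpha$ | Kullback–Leibler divergence, and Rényi divergence of order $\alpha$ |

*Table 1: Notation.*

### 3.1 The Cone of a Range

The cone $C$ is closed, contains no line and has nonempty interior. We give $\mathbb R^D$ the norm
$$\|v\|=\min\{m(p)+m(q): v=p-q,\ p,q\in C\}.$$
Then $|m(v)|\le\|v\|$, with equality on $C$, and $\|(0,u)\|=2\|u\|_S$. The next lemma shows that it is enough to publish elements of $C$.

**Lemma 1.** *For each $B\ge0$ there is an online rule that converts vectors $e_t\in\mathbb R^D$ into points $y_t\in S$ and has the following property. If all $e_t$ lie in $C$ and $\|\sum_{s\le t}(e_s-\hat x_s)\|\le B$ for all $t$, then the error is at most $2B+D$.*

*Proof.* Fix $y_0\in S$ and set $Q_0=(B+D)\hat y_0$. Let $y_t$ be the lexicographically first $y\in S$ with $Q_{t-1}+e_t-\hat y\in C$, or $y_0$ if there is none. Set $Q_t=Q_{t-1}+e_t-\hat y_t$.

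Suppose that $Q_{t-1}\in C$. The vector $Q_{t-1}+e_t$ lies in $C$ and has mass at least $(B+D)+(t-B)-(t-1)>D$. By Carathéodory's theorem it is a nonnegative combination of at most $D$ points $\hat y$ with $y\in S$. One coefficient is at least 1, so $Q_t\in C$.

Since $m(Q_t)\le2B+D$, the vector
$$\sum_{s\le t}(\hat y_s-\hat x_s)=Q_0-Q_t+\sum_{s\le t}(e_s-\hat x_s)$$
has norm at most $4B+2D$. Its mass is zero, which gives the claim. ∎

### 3.2 Truncated and Normalized Noise

For $\theta\in\operatorname{int}C^*$, we truncate an exponential function to the cone and normalize it:
$$w_\theta(y)=\frac{e^{-\langle\theta,y\rangle}\mathbf 1_C(y)}{Z(\theta)},\qquad Z(\theta)=\int_Ce^{-\langle\theta,y\rangle}\,dy .$$
We identify densities with their measures. From $Z(s\theta)=s^{-D}Z(\theta)$ we get $\langle\theta,\bar w_\theta\rangle=D$ and $h(w_\theta)=\log Z(\theta)+D$. By Fatou's lemma, $Z(\theta)\to\infty$ as $\theta$ approaches a boundary point of $C^*$.

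A probability measure $\nu$ on $C$ has finite divergence from $w_\theta$ exactly when it has a density, a finite mean and a finite entropy. In that case
$$0\le\mathrm{KL}(\nu\|w_\theta)=\log Z(\theta)+\langle\theta,\bar\nu\rangle-h(\nu).\tag{1}$$

**Definition 2.** A probability measure $\mu$ on $C$ **hides** $v\in C$ if $\mu(E-sv)\le e^s\mu(E)$ for all $s\ge0$ and all Borel sets $E\subset\mathbb R^D$. For $A\subset C$, let $\mathcal F(A)$ be the set of probability measures on $C$ that hide every element of $A$.

The condition can be tested against nonnegative bounded continuous functions. Hence $\mathcal F(A)$ is convex and weakly closed, and it is unchanged when $A$ is replaced by a dense subset. It is also closed under convolution with probability measures on $C$. The density $w_\theta$ hides $\mathrm{cap}(\theta)$.

**Lemma 2.** *Let $\Gamma,\Gamma'$ be independent samples from $\mu$, and let $N=(\Gamma-\Gamma')/\epsilon_0$. If $\mu$ hides $v$ and $v'$, then $\mathrm{Law}(N+v)\le e^{2\epsilon_0}\mathrm{Law}(N+v')$.*

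*Proof.* Shifting $\Gamma$ by $\epsilon_0v$ gives $\mathrm{Law}(N+v)\le e^{\epsilon_0}\mathrm{Law}(N)$. Shifting $\Gamma'$ by $\epsilon_0v'$ gives $\mathrm{Law}(N-v')\le e^{\epsilon_0}\mathrm{Law}(N)$. Translate the second inequality by $v'$ and combine the two. ∎

### 3.3 Results Used from the Literature

**Fact A** (Csiszár [19]). Let $\mathcal F$ be a convex set of probability measures that is closed in total variation and contains a measure of finite divergence from $w$. Then $\mathrm{KL}(\cdot\|w)$ has a unique minimizer $\mu$ on $\mathcal F$. Moreover, $\mathrm{KL}(\nu\|w)\ge\mathrm{KL}(\nu\|\mu)+\mathrm{KL}(\mu\|w)$ for all $\nu\in\mathcal F$.

**Fact B** (see [20]). For $0<\alpha<1$, the divergence $\mathrm D_\alpha(f\|w)=\frac1{\alpha-1}\log\int f^\alpha w^{1-\alpha}$ is nondecreasing in $\alpha$ and is weakly lower semicontinuous on probability measures. It tends to $\mathrm{KL}(f\|w)$ as $\alpha\uparrow1$.

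**Fact C** (Borell [21]). Weak limits of log-concave probability measures are log-concave. If $X$ is log-concave and $q$ is a norm, then $\Pr(q(X)>3s\,\mathbb Eq(X))\le2^{-s/2}$ for $s\ge1$.

**Fact D.** There are absolute constants $c_0,a_0$ with the following property. Let $X$ be a centered random vector with a log-concave density on $\mathbb R^D$, and let $g$ be the centered Gaussian vector with the same covariance. Let $p:\mathbb R^D\to[0,\infty)$ be convex and positively homogeneous, but not necessarily even. Then $\mathbb Ep(X)$ and $\mathbb Ep(g)$ are within a factor $b_D=c_0\log^{a_0}(D+1)$ of each other.

The upper bound on $\mathbb Ep(X)$ in Fact D follows from Eldan and Lehec [22] and Klartag [23]. The lower bound is due to Bizeul and Klartag [24]. The usual formulation has $X$ isotropic and $p$ the gauge of a convex body. Ours follows by a linear change of variables and by adding to $p$ a vanishing multiple of a norm.

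**Lemma 3.** *Let $\Gamma$ have a log-concave density supported in $C$, with mean $G$. For $0<\beta'\le1/2$, we have $\Gamma\le\kappa G$ with probability at least $1-\beta'$. Here $\kappa=c_1b_D^2\log(2/\beta')\ge1$, and $c_1$ is an absolute constant.*

*Proof.* The mean $G$ lies in the interior of $C$. Let $p(y)=\inf\{s>0:y+sG\in C\}$ and $X=\Gamma-G$, so that $p(X)\le1$. Applying Fact D to $-X$ and then to $X$ gives
$$\mathbb Ep(-X)\le b_D\,\mathbb Ep(g)\le b_D^2 .$$
The norm $q(y)=\max\{p(y),p(-y)\}$ therefore satisfies $\mathbb Eq(X)\le1+b_D^2$. Since $\Gamma\le(1+q(X))G$, the claim follows from Fact C. ∎

### 3.4 Motivating Example

The generalized guarantee of [1] scales the privacy loss with the distance between true answers. For streams, it requires that replacing $x_t$ by $x'_t$ change probabilities by a factor of at most $\exp(\epsilon\|x_t-x'_t\|_S)$. We call such a mechanism *distance-scaled*. Any post-processing of linear measurements with calibrated Laplace or $K$-norm noise is distance-scaled. The following example shows that we must leave this class.

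**Proposition 1.** *Let $S$ be the unit disc, $\epsilon\le1$ and $T\ge8/\epsilon$. Every distance-scaled range-adherent online mechanism has expected error at least $T^{1/3}\epsilon^{-2/3}/50$ on some stream.*

*Proof.* Here $\|v\|_S=|v|/2$. Put $n=\lfloor(T/8\epsilon^2)^{1/3}\rfloor$, $\phi=1/(2\epsilon n)$ and $r=\lceil\phi^{-2}\rceil$. Then $n\ge T^{1/3}\epsilon^{-2/3}/4$, $\phi\le1$ and $rn\le T$.

Fix a unit vector $v_0$, and obtain $v_i$ by rotating $v_{i-1}$ through $\pm\phi$ with an independent uniform sign. The stream has $r$ phases, and phase $i$ consists of $n$ copies of $v_i$. Let $g_i=\sum_{t\le in}(x_t-y_t)$.

Condition on the signs before phase $i$, and let $v^\pm$ be the two possible values of $v_i$. The two laws of the responses up to the end of the phase have total variation distance at most $\epsilon n\phi=1/2$. For $y\in S$, the two numbers $1-\langle v^\pm,y\rangle$ are nonnegative and have sum at least $2-2\cos\phi$. Each step of the phase therefore has $\mathbb E(1-\langle v_i,y_t\rangle)\ge(1-\cos\phi)/2$.

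The $i$th sign is independent of $(v_{i-1},g_{i-1})$, so
$$\mathbb E\langle v_i,g_i\rangle\ge\cos\phi\;\mathbb E\langle v_{i-1},g_{i-1}\rangle+\tfrac n2(1-\cos\phi).$$
It follows that $\mathbb E|g_r|\ge\frac n2(1-\cos^r\phi)\ge\frac n2(1-e^{-1/2})$, which gives the bound. ∎

## 4 Arbitrary Ranges

We release a noisy sum for every dyadic interval of time. When an interval ends, we publish the difference between its noisy sum and those of its two halves. This difference must lie in $C$. To make room for the noise, each interval withholds a *reserve*, consisting of small fractions of its own records. By Lemma 3, it is enough for the reserve to exceed a multiple of the mean of the noise.

The reserve must be collected online, before we know which records the noise will have to hide. A natural attempt is to use $w_\theta$ and to adjust $\theta$ as the reserve grows. However, nothing forces the new $\mathrm{cap}(\theta)$ to contain the old one, so earlier records could lose their protection. Section 4.1 resolves this difficulty.

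### 4.1 Enlarging the Noise

Fix $\theta\in\operatorname{int}C^*$. Let $\mathcal U$ be the set of concave functions $u:\mathbb R^D\to[-\infty,\infty)$ that are finite exactly on $C$, are bounded above, have $\int e^u<\infty$, and satisfy
$$u(y+v)\ge u(y)-\langle\theta,v\rangle\qquad(y\in\mathbb R^D,\ v\in C).\tag{2}$$
This set is convex and contains $\log w_\theta$. By (2), its members have at most linear growth in absolute value on $C$. The first lemma imposes a single privacy constraint, and its proof is in the appendix.

**Lemma 4.** *For each nonzero $x\in C$ there is a map $\Pi_x:\mathcal U\to\mathcal U$ such that, for all $u\in\mathcal U$:*

*(a) $\Pi_xu(y+sx)\ge\Pi_xu(y)-s$ for all $y$ and all $s\ge0$;*

*(b) if $u(\cdot+v)\ge u-b$ everywhere, for some vector $v$ and number $b$, then the same holds for $\Pi_xu$;*

*(c) $\int e^{\Pi_xu}\le\int e^u$;*

*(d) $\int\Pi_xu\,d\nu\ge\int u\,d\nu$ whenever $\nu$ hides $x$ and has a density and a finite mean.*

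**Lemma 5.** *Suppose that $\mathcal F(A)$ contains a measure of finite divergence from $w_\theta$. Then the minimizer $\mu_\theta$ of $\mathrm{KL}(\cdot\|w_\theta)$ on $\mathcal F(A)$ is log-concave and hides $\mathrm{cap}(\theta)$.*

*Proof.* The minimizer exists by Fact A. We construct it as a limit of measures that have both properties. Write $w=w_\theta$. We may assume that $A\setminus\{0\}$ is nonempty, and we take a dense sequence $v_1,v_2,\dots$ in it.

Put $u_0=\log w$ and $\eta_n=1/(n+2)$. Define
$$\tilde u_n=\Pi_{v_{n+1}}\cdots\Pi_{v_1}\big((1-\eta_n)u_n+\eta_n\log w\big),\qquad u_{n+1}=\tilde u_n-\log\int e^{\tilde u_n}.$$
Each $f_n=e^{u_n}$ is a log-concave probability density. It hides $\mathrm{cap}(\theta)$ by (2), and it hides $v_1,\dots,v_n$ by Lemma 4(a) and (b).

Let $\Delta_n=\mathrm{KL}(\mu_\theta\|f_n)=-h(\mu_\theta)-\int u_n\,d\mu_\theta$, which is finite. By Lemma 4(c),
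$$\log\int e^{\tilde u_n}\le\log\int f_n^{1-\eta_n}w^{\eta_n}=-\eta_n\mathrm D_{1-\eta_n}(f_n\|w).$$
Applying Lemma 4(d) with $\nu=\mu_\theta$ now gives
$$\Delta_{n+1}\le(1-\eta_n)\Delta_n+\eta_n\big(\Delta_0-\mathrm D_{1-\eta_n}(f_n\|w)\big).$$
Since $\Delta_n\ge0$ and $\sum\eta_n=\infty$, we have $\liminf_n\mathrm D_{1-\eta_n}(f_n\|w)\le\Delta_0$. Pass to a subsequence that attains this lower limit. Along it, Fact B gives
$$\limsup_n\mathrm D_\alpha(f_n\|w)\le\Delta_0\qquad\text{for every }\alpha\in(0,1).\tag{3}$$

The subsequence is tight. Indeed, for a compact set $Q$, Hölder's inequality gives
$$e^{-(1-\alpha)\mathrm D_\alpha(f_n\|w)}\le f_n(Q)^\alpha+w(Q^c)^{1-\alpha}.$$
Choosing $\alpha$ close to 1 and then $Q$ large makes $\liminf_nf_n(Q)$ as close to 1 as we wish.

Let $\nu$ be a weak limit point. It is log-concave, hides $\mathrm{cap}(\theta)$ and belongs to $\mathcal F(A)$. By (3) and Fact B, $\mathrm{KL}(\nu\|w)\le\Delta_0=\mathrm{KL}(\mu_\theta\|w)$. The minimizer is unique, so $\nu=\mu_\theta$. ∎

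We call $(A,\mu)$ a **state** if $\mu\in\mathcal F(A)$ has a log-concave density. The next lemma enlarges a state by moving its mean in a prescribed direction. The movement is paid for by a gain in entropy.

**Lemma 6.** *Let $(A,\mu)$ be a state, $z\in\operatorname{int}C$ and $\lambda>0$. There exist $\theta\in\operatorname{int}C^*$, $\rho\ge0$ and a state $(A\cup\mathrm{cap}(\theta),\mu')$ such that*
$$\langle\theta,z\rangle\le\lambda,\qquad\bar\mu'=\bar\mu+\rho z,\qquad h(\mu')\ge h(\mu)+\rho\lambda .$$

*Proof.* For $\theta\in\operatorname{int}C^*$, let $\Psi(\theta)$ be the maximum of $h(\nu)-\langle\theta,\bar\nu\rangle$ over the measures $\nu\in\mathcal F(A)$ with finite mean and entropy. By (1), the maximum is attained at the measure $\mu_\theta$ of Lemma 5. The function $\Psi$ is finite and convex.

We first compute its gradient. By Fact A, every such $\nu$ satisfies
$$h(\nu)-\langle\theta,\bar\nu\rangle\le\Psi(\theta)-\mathrm{KL}(\nu\|\mu_\theta).$$
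Together with the Gibbs variational inequality, this gives, for small $\xi$,
$$-\langle\xi,\bar\mu_\theta\rangle\le\Psi(\theta+\xi)-\Psi(\theta)\le\log\int e^{-\langle\xi,y\rangle}\,d\mu_\theta(y).$$
A log-concave measure has exponential moments near zero. The right side is therefore $-\langle\xi,\bar\mu_\theta\rangle+O(|\xi|^2)$, and $\nabla\Psi(\theta)=-\bar\mu_\theta$.

Taking $\nu=\mu*w_\theta$, whose entropy is at least $h(w_\theta)$, shows that
$$\Psi(\theta)+\langle\theta,\bar\mu\rangle\ge\log Z(\theta).$$
The set $\{\theta\in C^*:\langle\theta,z\rangle\le\lambda\}$ is compact because $z$ is interior to $C$. Since $Z$ blows up at the boundary of $C^*$, the function $\Psi(\theta)+\langle\theta,\bar\mu\rangle$ attains its minimum subject to $\langle\theta,z\rangle\le\lambda$ at some $\theta\in\operatorname{int}C^*$.

The optimality conditions provide $\rho\ge0$ with $\bar\mu_\theta=\bar\mu+\rho z$ and $\rho\langle\theta,z\rangle=\rho\lambda$. Set $\mu'=\mu_\theta$, which gives a state by Lemma 5. Since $\mu$ is a competitor in the definition of $\Psi(\theta)$,
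$$h(\mu')-h(\mu)\ge\langle\theta,\bar\mu'-\bar\mu\rangle=\rho\lambda.\qquad∎$$

### 4.2 The Mechanism

Pad the stream so that $T=2^{H-1}$ for an integer $H$. The dyadic intervals of $\{1,\dots,T\}$ form a binary tree with $H$ levels. Let $\beta$ be the allowed failure probability, and take $\kappa$ from Lemma 3 with $\beta'=\beta/(8TH^2)$. Set
$$\epsilon_0=\frac{\epsilon}{4H^3},\qquad k=\frac\kappa{\epsilon_0},\qquad\lambda=20kDH^2,\qquad W=2\lambda H^2,\qquad\tau=2^{-H}.$$

Each dyadic interval $I$ has a public state $(A_I,\mu_I)$, and we write $G_I=\bar\mu_I$. The initial state is $(\mathrm{cap}(\theta_0),w_{\theta_0})$, where $\langle\theta_0,v\rangle=m(v)/\tau$. Its mean $G_0$ has mass $D\tau$. Each interval also has a private reserve $R_I\in C$, initially zero.

To **measure** a vector $Y$ with $I$ means to release $Y+(\Gamma-\Gamma')/\epsilon_0$, using fresh samples from the current $\mu_I$.

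**Screening.** An interval $I$ screens a collection of records $x_t$ with weights $\omega_t\in[0,1]$ by repeating the following steps $H$ times.

1. Let $\gamma_t=\max\{s\in[0,1]:s\hat x_t\in A_I\}$. Measure $Y=\sum_t\omega_t\gamma_t\hat x_t$ with $I$, obtaining $\tilde Y$.
2. Let $z$ be the first rational vector, in a fixed enumeration, with $\tilde Y+kG_I<z<\tilde Y+2kG_I$.
3. Apply Lemma 6 to the state of $I$ with this $z$ and $\lambda$. This gives $\theta$, $\rho$ and the new state.

Let $\sigma$ be the sum of the $H$ values of $\rho$. Every screened record transfers weight $4k\sigma\omega_t$ to the reserve, so that $4k\sigma\omega_t\hat x_t$ is added to $R_I$. A record **passes** if $\hat x_t\in A_I$ at the end of the screening.

The mechanism aborts if some $z$ is not interior to $C$, or if the sum of all values of $\rho$ used by one interval exceeds $1/(8kH)$. After aborting it publishes a fixed point of $S$. Because $z$ is rational, only countably many states can occur, and the choices in Lemma 6 can be fixed in advance.

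**Rounds.** When $x_t$ arrives, we run one round for each dyadic interval $J$ that ends at $t$, from the shortest to the longest. If $J=\{t\}$, the round receives $x_t$ with weight 1. Otherwise it receives the weighted records deferred by the two children of $J$. The round proceeds as follows.

1. The intervals on the path from the root down to $J$, including $J$, screen the records in turn. Each screens only the records that passed all earlier screenings of this round. All use the weights $\omega_t$ from the start of the round.
2. Each record has now transferred at most $H\cdot4k\omega_t/(8kH)=\omega_t/2$ to reserves. Its remaining weight is **delivered** at $J$ if it passed every screening. Otherwise that weight is **deferred** to the parent of $J$, or discarded if $J$ is the root.
3. Let $V_J$ be the weighted sum of the vectors $\hat x_t$ delivered at $J$, plus $V_{J'}+R_{J'}$ for each child $J'$ of $J$. Measure $V_J$ with $J$, add $kG_J$, and call the result $\tilde V_J$.

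For a leaf, put $e_J=\tilde V_J$. For an interval with children $J_0,J_1$, put
$$e_J=\tilde V_J-\tilde V_{J_0}-\tilde V_{J_1}+8kG_0 .$$
Let $e_t$ be the sum of $e_J$ over the intervals that end at $t$. The response $y_t$ is produced by the rule of Lemma 1 with $B=5HW$. The mechanism is thus online and range-adherent.

### 4.3 Privacy and Accuracy

**Lemma 7.** *The mechanism is $\epsilon$-differentially private.*

*Proof.* The responses are functions of the measurements, which follow a fixed schedule. Condition on all measurements before a given one. This fixes the states, the values of $\rho$ and the decision to abort. The weights, clipping factors and screening outcomes of a record then depend only on that record. The vector being measured is therefore a sum of separate contributions, one from each record.

Each contribution lies in the current set $A_I$ of the measuring interval. In a screening this holds by the choice of $\gamma_t$, since a union of caps is closed under multiplication by $[0,1]$. The contribution of $x_t$ to $V_J$ is $c\hat x_t$ for some $c\in[0,1]$. It consists of weight delivered in a round within $J$ and weight transferred to the reserves of strict descendants of $J$. In either case the record has passed a screening by $J$. Since $A_J$ only grows, $c>0$ implies $\hat x_t\in A_J$.

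By Lemma 2, changing $x_t$ changes the conditional law of a measurement by a factor of at most $e^{2\epsilon_0}$. Only the $H$ rounds of intervals containing $t$ are affected, and each has at most $H^2+1$ measurements. The total privacy loss is at most $2\epsilon_0H(H^2+1)\le\epsilon$. ∎

At most $8TH^2$ samples are drawn. By Lemma 3, with probability at least $1-\beta$ each is at most $\kappa$ times the mean of its distribution. We assume this event in Lemmas 8–10. The noise $N$ of every measurement with $I$ then satisfies
$$-kG_I\le N\le kG_I.\tag{4}$$
In a screening, this implies
$$Y<z\le Y+3kG_I.\tag{5}$$

**Lemma 8.** *The mechanism does not abort. After the round of $I$, we have $2kG_I\le R_I+4kG_0$.*

*Proof.* By (5), every $z$ is interior to $C$. Let $r$ be the sum of the values of $\rho$ used by $I$ up to some update. Since $m(Y)\le T$, each update increases $m(G_I)$ by at most $\rho(T+3k\,m(G_I))$. Hence
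$$m(G_I)\le(D\tau+Tr)e^{3kr}.$$
Apply (1) with the functional $v\mapsto D\,m(v)/m(G_I)$, and use the scaling of $Z$. Together with the entropy gains of Lemma 6, this gives
$$\lambda r\le h(\mu_I)-h(w_{\theta_0})\le D\log\frac{m(G_I)}{D\tau}\le D\log(1+T^2r)+3kDr .$$
We have $\log(1+T^2r)\le\log(1+T^2)+r\le2H+r$ and $k\ge1$. Therefore $(\lambda-4kD)r\le2DH$, which gives $r\le1/(8kH)$. Neither condition for aborting occurs.

The means $G_I$ increase in the order of the cone. Summing (5) over all updates shows that the final mean satisfies
$$G_I\le G_0+\sum\rho Y+3kr\,G_I .$$
Since $3kr\le1/2$, we get $G_I\le2G_0+2\sum\rho Y$. Finally, $R_I\ge4k\sum\rho Y$ because every $\gamma_t$ is at most 1. ∎

**Lemma 9.** *Every round defers or discards weight at most $W$. Every reserve has mass at most $W/H$.*

*Proof.* Consider one repetition in a screening. By (5) and Lemma 6, $\langle\theta,Y\rangle\le\langle\theta,z\rangle\le\lambda$. The records with $\langle\theta,\gamma_t\hat x_t\rangle>1/2$ therefore have total weight at most $2\lambda$. For every other record, $2\gamma_t\hat x_t\in\mathrm{cap}(\theta)$, so $\gamma_t$ at least doubles or reaches 1.

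We always have $\gamma_t\ge\tau=2^{-H}$. After $H$ repetitions, the records that do not pass have weight at most $2\lambda H$. A round has at most $H$ screenings, which proves the first claim.

Each round consequently receives weight at most $2W$. The mass of a reserve is thus at most $4k\cdot\frac1{8kH}\cdot2W=W/H$. ∎

**Lemma 10.** *Every $e_t$ lies in $C$, and $\|\sum_{s\le t}(e_s-\hat x_s)\|\le5HW$ for all $t$.*

*Proof.* By (4) and Lemma 8,
$$V_J\le\tilde V_J\le V_J+R_J+4kG_0.\tag{6}$$
For a leaf, this gives $e_J\ge0$. For an interval with children $J_0,J_1$, it gives
$$\tilde V_J\ge V_J\ge V_{J_0}+R_{J_0}+V_{J_1}+R_{J_1}\ge\tilde V_{J_0}+\tilde V_{J_1}-8kG_0 ,$$
and again $e_J\ge0$.

Let $X_J=\sum_{t\in J}\hat x_t$. The difference $X_J-V_J$ consists of the weight deferred or discarded by $J$ and of weight transferred to the reserves of $J$ and its ancestors. It lies in $C$ and has mass at most $2W$ by Lemma 9. By (6), $\tilde V_J-V_J$ lies in $C$ and has mass at most $W/H+4kD\tau\le2W$. Hence $\|\tilde V_J-X_J\|\le4W$.

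The sum $\sum_{s\le t}e_s$ telescopes. It equals the sum of $\tilde V_J$ over the at most $H$ maximal dyadic intervals in $\{1,\dots,t\}$, plus fewer than $T$ copies of $8kG_0$. These copies have total mass at most $4kD\le W$, and the bound follows. ∎

**Theorem 1.** *There are absolute constants $c,a$ with the following property. Let $S\subset\mathbb R^d$ be compact with affine hull $\mathbb R^d$, and let $T\ge1$, $0<\epsilon\le1$ and $0<\beta\le1/2$. There is an $\epsilon$-differentially private range-adherent online mechanism whose error on every stream is, with probability at least $1-\beta$, at most*
$$c\,\frac d\epsilon\,\log^a(d+2)\,\log^8(2T)\,\log\frac{2T}\beta .$$

*Proof.* Privacy is Lemma 7. By Lemmas 1 and 10, with probability at least $1-\beta$ the error is at most
$$10HW+D\le11HW=1760\,\kappa DH^8/\epsilon .$$
Substituting the value of $\kappa$ gives the bound, with $a=2a_0$. ∎

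**Corollary 1.** *Let $q_1,\dots,q_d:\mathcal X\to[0,1]$ be queries on a finite domain of any size, and let $T,\epsilon,\beta$ be as above. There is an $\epsilon$-differentially private mechanism that appends one synthetic record from $\mathcal X$ for each arriving record and never alters it. With probability at least $1-\beta$, every query sum on every prefix is accurate to within the bound of Theorem 1.*

*Proof.* Apply Theorem 1 to the image of $(q_1,\dots,q_d)$ within its affine hull, and publish a fixed preimage of each response. Every coordinate has width at most 1 on this range. If the image is a single point, the claim is trivial. ∎

### 4.4 Optimality for Every Range

**Theorem 2.** *Let $S\subset\mathbb R^d$ be compact with affine hull $\mathbb R^d$, and let $\epsilon\le1/50$ and $T\ge d/\epsilon$. Suppose that an $\epsilon$-differentially private mechanism has error at most $B$ with probability at least $1/2$ on every stream. Then $B\ge d/(100\epsilon)$, even if the mechanism is offline and is not range-adherent.*

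*Proof.* Let $n=\lfloor d/\epsilon\rfloor$ and fix all records after time $n$. Take a maximal set $\mathcal P$ of sums of $n$ points of $S$ whose pairwise distances exceed $2B$. The balls of radius $B$ around these sums are disjoint. On any one fixed stream, the estimate of the $n$th running sum lies in each ball with probability at least $e^{-\epsilon n}/2$. Hence $|\mathcal P|\le2e^d$.

By the Shapley–Folkman lemma, every point of $nK$ is a sum of $n$ points of $K$, all but $d$ of which lie in $S$. It is therefore within distance $2B+d$ of $\mathcal P$. The Rogers–Shephard inequality [25] gives $\mathrm{vol}(K-K)\le4^d\mathrm{vol}(K)$. Comparing volumes,
$$n^d\le2e^d\,4^d(2B+d)^d .$$
Thus $B\ge n/(16e)-d/2$, which is at least $d/(100\epsilon)$ when $\epsilon\le1/50$. ∎

### 4.5 Summary of Results

Table 2 collects the bounds.

| Range | Mechanisms | Error | Conditions |
|---|---|---|---|
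| Any | $\epsilon$-private, online, range-adherent | At most $(d/\epsilon)\,\mathrm{polylog}(d,T,1/\beta)$ is achievable | $\epsilon\le1$ |
| Any | $\epsilon$-private, unrestricted | At least $d/(100\epsilon)$ | $\epsilon\le1/50$, $T\ge d/\epsilon$ |
| Disc | Distance-scaled, online, range-adherent | At least $T^{1/3}\epsilon^{-2/3}/50$ in expectation | $\epsilon\le1$, $T\ge8/\epsilon$ |

*Table 2: Worst-case error in the norm $\|\cdot\|_S$, for compact full-dimensional ranges.*

## 5 Conclusions

Under pure differential privacy, a curator can publish an irrevocable valid response at every step and still track all running sums nearly as well as an unconstrained offline mechanism. This holds for every compact range, with error measured relative to its width, in the parameter regime of Theorem 2. The noise must be built around the range and adapted to the data, since distance-scaled mechanisms lose a polynomial factor in $T$ already on a disc.

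Three questions remain open. We have not optimized the logarithmic factors. We have not determined the optimal error in norms other than $\|\cdot\|_S$. Finally, our construction optimizes over probability measures, and we do not know whether the same guarantee can be achieved in polynomial time for a convex range given by a separation oracle.

## References

1. W. L. Croft, J.-R. Sack, W. Shi. Differential privacy via a truncated and normalized Laplace mechanism. arXiv:1911.00602, 2019.
2. C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
3. F. Liu. Statistical properties of sanitized results from differentially private Laplace mechanism with univariate bounding constraints. *Transactions on Data Privacy*, 2019.
4. N. Holohan, S. Antonatos, S. Braghin, P. Mac Aonghusa. The bounded Laplace mechanism in differential privacy. *Journal of Privacy and Confidentiality*, 2020.
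5. B. Barak, K. Chaudhuri, C. Dwork, S. Kale, F. McSherry, K. Talwar. Privacy, accuracy, and consistency too. PODS, 2007.
6. M. Hardt, K. Talwar. On the geometry of differential privacy. STOC, 2010.
7. C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC, 2010.
8. T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. *ACM TISSEC*, 2011.
9. C. Harrison, E. Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650, 2026.
10. E. Cohen et al. Online differentially private consistent clustering. arXiv:2608.27896, 2026.
11. M. Bun, M. Gaboardi, M. Neunhoeffer, W. Zhang. Continual release of differentially private synthetic data from longitudinal data collections. arXiv:2306.07884, 2023.
12. Y. He, R. Vershynin, Y. Zhu. Online differentially private synthetic data generation. arXiv:2402.08012, 2024.
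13. A. Beimel, S. Moran, K. Nissim, U. Stemmer. Private center points and learning of halfspaces. COLT, 2019.
14. H. Kaplan, Y. Mansour, S. Moran, U. Stemmer, N. Tur. On differentially private linear algebra. arXiv:2411.03087, 2024.
15. G. Brown, S. B. Hopkins, A. Smith. Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. COLT, 2023.
16. G. Kamath, J. Li, V. Singhal, J. Ullman. Privately learning high-dimensional distributions. COLT, 2019.
17. M. B. Cohen, C. Musco, J. Pachocki. Online row sampling. APPROX, 2016.
18. S. Bubeck, R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. COLT, 2015.
19. I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 1975.
20. T. van Erven, P. Harremoës. Rényi divergence and Kullback–Leibler divergence. *IEEE Transactions on Information Theory*, 2014.
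21. C. Borell. Convex measures on locally convex spaces. *Arkiv för Matematik*, 1974.
22. R. Eldan, J. Lehec. Bounding the norm of a log-concave vector via thin-shell estimates. *Geometric Aspects of Functional Analysis*, 2014.
23. B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023.
24. P. Bizeul, B. Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog factors. arXiv preprint, 2025.
25. C. A. Rogers, G. C. Shephard. The difference body of a convex body. *Archiv der Mathematik*, 1957.
26. R. E. Barlow, D. J. Bartholomew, J. M. Bremner, H. D. Brunk. *Statistical Inference under Order Restrictions*. Wiley, 1972.

## Appendix

*Proof of Lemma 4.* Let $\xi$ be an exponential random variable with mean 1. Define $\Pi_xu=\min\{u_1,u_2\}$, where
$$u_1(y)=\sup_{t\ge0}\,[u(y-tx)-t],\qquad u_2(y)=\sup_{t\in\mathbb R}\,\mathbb E\,[u(y+(t+\xi)x)+t+\xi].$$

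Each of $u_1,u_2$ is the supremum over $t$ of a function that is jointly concave in $(y,t)$. Both are therefore concave, where $u_2$ may take the value $+\infty$, and so is their minimum. The function $u_1$ is bounded above and finite exactly on $C$. Taking $t=0$ and using (2) gives $u_2\ge u-\langle\theta,x\rangle+1$. Hence $\Pi_xu$ is bounded above and finite exactly on $C$.

A change of the variable $t$ shows that $u_i(y+sx)\ge u_i(y)-s$ for $i=1,2$ and $s\ge0$. This proves (a).

The defining formulas preserve the pointwise order. They also commute with translations and with the addition of constants. This proves (b), and in particular $\Pi_xu$ satisfies (2).

For (c) and (d), consider a line $\{y+tx:t\in\mathbb R\}$ that meets $C$. It does so in a half-line $t\ge t_0$. Write $U(t)=u(y+tx)+t$ and $\tilde U(t)=\Pi_xu(y+tx)+t$. Then
$$\tilde U(t)=\min\Big\{\sup_{s\le t}U(s),\ \ell\Big\},\qquad\ell=\sup_{s\ge t_0}\mathbb E\,U(s+\xi).$$
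We claim that
$$\int_{t_0}^\infty e^{\tilde U(t)-t}\,dt\le\int_{t_0}^\infty e^{U(t)-t}\,dt,\qquad\int_s^\infty(\tilde U-U)e^{-t}\,dt\ge0\quad(s\ge t_0).\tag{7}$$

If $U$ is nondecreasing, then $\ell=\sup U$ and $\tilde U=U$, so (7) holds.

Otherwise concavity gives $U(t)\to-\infty$ as $t\to\infty$. The supremum defining $\ell$ is then finite and attained, and $\{U\ge\ell\}$ is a nonempty bounded interval. Call its endpoints $t_1\le t_2$. Since $U$ is nondecreasing before $t_1$, we have $\tilde U=U$ before $t_1$ and $\tilde U=\ell$ after $t_1$.

Let $\varphi(s)=\int_s^\infty(U-\ell)e^{-t}\,dt$ for $s\ge t_0$. By the definition of $\ell$, we have $\varphi\le0$, with equality somewhere. The function $\varphi$ is nondecreasing on $[t_0,t_1]$, nonincreasing on $[t_1,t_2]$ and negative after $t_2$. Therefore $\varphi(t_1)=0$.

The second integral in (7) equals $-\varphi(\max\{s,t_1\})$, which is nonnegative. The first inequality follows from $e^U\ge e^\ell(1+U-\ell)$ and $\varphi(t_1)=0$. This proves the claim.

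Integrating the first inequality of (7) over all lines parallel to $x$ gives (c). It also completes the proof that $\Pi_xu\in\mathcal U$.

Finally, let $\nu$ hide $x$ and have density $f$ and a finite mean. On almost every such line, $t\mapsto e^tf(y+tx)$ agrees almost everywhere with a nondecreasing function that vanishes before $t_0$. It is thus a nonnegative mixture of indicators of half-lines $[s,\infty)$ with $s\ge t_0$. Integrating the second inequality of (7) against this mixture, and then over the lines, gives (d). Fubini's theorem applies because $u$ and $\Pi_xu$ have at most linear growth on $C$. ∎
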